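# Two-Sided Centrality Guarantees for Neighborhood Structure Configuration Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The NeSt model of Stamm, Scholkemper, Strohmaier and Schaub samples networks that agree with a given network on $d$ rounds of Color Refinement. Its samples are known to preserve PageRank, Katz, eigenvector and HITS centrality once the colors are stable. We extend this theorem to finite depth, with both upper and lower bounds. The relative error of a sample is bounded above by a multiple of the spread of the original scores within the colors of depth $d-1$. For at least half of the samples it is bounded below in terms of the spread at depth $d$. This determines, up to one round, the depth at which preservation becomes exact. Eigenvector-based scores need a connectivity hypothesis, and we prove that samples of a $C\log^2 n$-edge-connected graph are connected with high probability at every depth. For undirected graphs we also find the optimal exponential rate for PageRank: with standard damping it is $0.557^d$, compared with the known $0.85^d$.

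## 1 Introduction

A network null model should retain the features that matter to an analysis and randomize the rest. The Neighborhood Structure Configuration (NeSt) model of Stamm et al. [1] controls this trade-off through a depth $d$. Their main theorem states that four standard centralities are preserved exactly once Color Refinement has stabilized.

This leaves two questions open. First, stabilization can take a linear number of rounds, and the theorem does not say whether those rounds are needed. Second, the model is most random at small depth. The experiments in [1] show early convergence for all four centralities, but an error bound is proved only for PageRank.

In this paper we answer both questions with one statistic of the original network: how much the scores of equally colored nodes differ.

### Contributions

Our main result, Theorem 2, bounds the entrywise relative error from both sides, with constants that depend only on the original network. For PageRank and Katz centrality it covers every graph, depth and sample. For eigenvector centrality and HITS the upper bound needs a uniquely colored node or a connected sample, plus a condition on nodes of score zero. An example shows that the connectivity hypothesis cannot simply be dropped. Theorem 1 shows that it holds with high probability for well-connected undirected graphs. Finally, Theorem 7 determines the worst-case error of every continuous function of an undirected random walk within a factor of two.

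### Guarantees for centralities

**Stable colorings.** Boldi et al. [2] proved the stable-depth statement for PageRank. Stamm et al. [1] extended it to the other centralities, and [3] treats temporal Katz centrality. The link between refinement and matrix iteration appears in [4].

**Finite depth.** To our knowledge, the best previous guarantees for NeSt are the PageRank bound $\|x-\tilde x\|_1\le2\alpha^{d+1}$ and a variant based on the residual of the power iteration [1].

**Perturbation theory.** Entrywise bounds, and hitting times as condition numbers, are classical for Markov chains [5, 6]. We borrow these ideas. The classical bounds concern small changes of the matrix entries, whereas a NeSt sample may share no edge with the original.

**Polynomial approximation.** We use standard Chebyshev acceleration [7]. Polynomial approximation was applied to the stability of centralities in [8]. Our lower bound in Theorem 7 adapts an idea of Montanaro and Shao [9], who turn dual solutions of approximation problems into tridiagonal matrices.

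**Connectivity.** Connectivity of random graphs with one prescribed degree sequence has been studied by switchings [10, 11]. NeSt superposes many degree sequences, some of them nearly rigid. We combine a switching estimate for arbitrary degrees with the cut counting of Karger and Stein [12].

### Outline

Section 2 fixes notation. Section 3 recalls the model and states the connectivity theorem. Section 4 proves the centrality bounds, and Section 5 shows their limits by examples. The switching argument is in the appendix.

## 2 Preliminaries and Notation

**Graphs.** Graphs are simple and loopless, directed or undirected, with node set $V=\{1,\dots,n\}$, $n\ge2$. The adjacency matrix $A$ has $|E|$ nonzero entries. Vector inequalities are entrywise, and $\operatorname{spr}$ denotes the spectral radius.

**Centrality measures.** Each centrality $x$ comes with a nonnegative matrix $M$.

- *Katz centrality* is $x=\sum_{k\ge0}M^k\mathbf 1$, where $M=aA^\top$, $a>0$ and $\operatorname{spr}(M)<1$.
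- *PageRank* is $x=\sum_{k\ge0}M^kb$, where $M=\alpha\bar A^\top D^{-1}$, $b=\frac{1-\alpha}{n}\mathbf 1$ and $0<\alpha<1$. Here $\bar A$ is $A$ with its zero rows replaced by all-one rows, and $D=\operatorname{diag}(\bar A\mathbf 1)$.
- *Eigenvector centrality* uses $M=A^\top$.
- *HITS* uses $M=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Its "nodes" are the hub and authority copies of the elements of $V$, and we treat the graph as directed.

In the last two cases we assume that $\lambda=\operatorname{spr}(M)>0$ is algebraically simple, and $x\ge0$ is its eigenvector with sum one. Lemma 4 treats the degenerate case. We write $U$ for the support of $x$, and $R=x_{\max}/x_{\min}$ for the ratio of its largest to its smallest positive entry.

### 2.1 Color refinement

From initial colors $c^{(0)}$, Color Refinement (CR) computes

$$c^{(t+1)}(v)=\big(c^{(t)}(v),\{\!\{c^{(t)}(u):A_{uv}=1\}\!\}\big).$$

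As in [1], for PageRank the initial colors determine the out-degrees, and for HITS the colors of the out-neighbors are recorded as a second multiset. For HITS, each class gives one class of hubs and one of authorities. We write $\mathcal V_t$ for the space of vectors that are constant on each class of depth $t$.

## 3 The NeSt model

For $d\ge1$, let $\mathcal N^d_G$ be the set of graphs on $V$ in which every node has the same depth-$d$ color as in $G$. Samples of an undirected graph are undirected, and for PageRank they keep the out-degrees of $G$. The NeSt model is the uniform distribution on $\mathcal N^d_G$. A tilde marks the quantities of a sample $\tilde G$.

We use four elementary properties, all essentially contained in [1].

1. **(P1)** The color condition holds exactly when every node has as many aggregated neighbors in each depth-$(d-1)$ class as it has in $G$. Necessity is immediate. Sufficiency follows by induction over the rounds, since earlier classes are unions of later ones.
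2. **(P2)** We have $M\mathcal V_t\subseteq\mathcal V_{t+1}$, and $\tilde My=My$ for $y\in\mathcal V_{d-1}$ by (P1). Hence $g(\tilde M)y=g(M)y$ for $y\in\mathcal V_t$ and polynomials $g$ of degree at most $d-t$.
3. **(P3)** By (P1), relabeling with a permutation that preserves the depth-$d$ colors is a bijection of $\mathcal N^d_G$.
4. **(P4)** For undirected $G$, call the edges within one depth-$(d-1)$ class, or between two such classes, a *block*. By (P1), the blocks of a uniform sample are independent. Each is a uniform simple graph or bipartite graph with prescribed degrees.

### 3.1 Samples inherit connectivity

**Theorem 1.** *Let $G$ be undirected and $0\le t<d$. Let $W$ be a nonempty union of depth-$t$ classes such that $G[W]$ is $\kappa$-edge-connected. Let $W^+$ be the set of nodes within distance $d-t$ of $W$ in $G$. Then a uniform sample induces a connected graph on $W^+$ with probability at least*

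$$1-2n^4\,2^{-\kappa/(640\log_2n)}.$$

The proof is in the appendix. In particular, if $G$ has edge-connectivity at least $3200\log_2^2n$, then a sample is connected with probability at least $1-2/n$. This holds for all degrees, initial colors and depths.

## 4 The role of the spread within colors

### 4.1 Spread bounds the error from both sides

The *spread* of the original scores at depth $t$ is

$$\omega_t=\inf\{\omega\ge0:\ x_u\le(1+\omega)x_v\text{ whenever }u,v\text{ share a depth-}t\text{ class}\}.$$

It is nonincreasing in $t$ and may be infinite. The *error* of a sample is its largest relative deviation, capped at one:

$$\operatorname{err}(\tilde G)=\min\big(1,\ \inf\{\varepsilon\ge0:|\tilde x-x|\le\varepsilon x\}\big).$$

We set the error to one if $\tilde x$ is undefined. Thus any smaller bound also asserts that $\tilde x$ exists.

For eigenvector centrality and HITS, let $Q_{uv}=M_{uv}x_v/(\lambda x_u)$, which defines a Markov chain on $U$. To control the nodes of score zero we use the condition

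$$(M^d\mathbf 1)_u<\big(\lambda/(1+\omega_{d-1})\big)^d\qquad\text{for all }u\notin U.\tag{Z}$$

It is vacuous when $x>0$. In general it holds for all large $d$, because $M$ has spectral radius below $\lambda$ outside $U$ and the spread eventually vanishes.

**Theorem 2.** *Let $d\ge1$. For each of the four centralities, at least half of the samples satisfy*

$$\operatorname{err}(\tilde G)\ge\frac{\omega_d}{2+\omega_d},$$

*where the fraction is one if $\omega_d=\infty$. Conversely,*

$$\operatorname{err}(\tilde G)\le K\,\omega_{d-1}$$

*holds in the following cases.*

1. *Katz centrality: for every sample, with $K=2x_{\max}$.*
2. *PageRank: for every sample, with $K=3L$ and $L=\lceil\log_{1/\alpha}(n/(1-\alpha)^2)\rceil$.*
3. *Eigenvector centrality and HITS, assuming (Z): for every sample, with $K=20\ell/p$, provided that some $s\in U$ is alone in its depth-$t$ class and that $Q$ visits $s$ within $\ell$ steps with probability at least $p>0$ from every start. Here $1\le\ell\le d-t$.*
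4. *Undirected eigenvector centrality and HITS, assuming (Z): for every sample in which the graph of $\tilde M$ is connected on $U$, with $K=40n|E|R^2$.*

For eigenvector centrality on a strongly connected graph, (3) applies as soon as $d-t$ reaches the largest distance from $s$. For undirected eigenvector centrality, Theorem 1 with $W^+=U$ bounds the probability that the connectivity hypothesis of (4) fails.

**The multiplicative view of rewiring.** Put $\omega=\omega_{d-1}<\infty$. Let $y\in\mathcal V_{d-1}$ take the minimum of $x$ on each class, so that $y\le x\le(1+\omega)y$. By (P2),

$$\tilde Mx\le(1+\omega)\tilde My=(1+\omega)My\le(1+\omega)Mx.$$

The same holds with $M$ and $\tilde M$ exchanged. Therefore

$$|\tilde Mx-Mx|\le\omega\min(Mx,\tilde Mx).\tag{1}$$

However many edges are moved, rewiring acts on $x$ as a small relative perturbation.

*Proof (Theorem 2).* For the lower bound, choose $u,v$ attaining $\omega_d$, and let $\sigma$ transpose them. Suppose that $\tilde G$ and $\sigma\tilde G$ both have error at most $\varepsilon<1$. Then

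$$(1-\varepsilon)x_u\le\tilde x_u=(\sigma\tilde x)_v\le(1+\varepsilon)x_v,$$

so $\varepsilon\ge\omega_d/(2+\omega_d)$. By (P3), the sets $\{\tilde G,\sigma\tilde G\}$ partition $\mathcal N^d_G$. Each of them contains a sample with the claimed error.

For the upper bounds we may assume $K\omega<1$.

*Case 1.* Put $\eta=\omega x_{\max}<1/2$. By (1) and $Mx\le x$, all entries of

$$(I-\tilde M)x=\mathbf 1+(M-\tilde M)x$$

lie in $[1-\eta,1+\eta]$. Thus $\tilde Mx<x$, and so $\operatorname{spr}(\tilde M)<1$. Applying the nonnegative matrix $(I-\tilde M)^{-1}$ gives $|x-\tilde x|\le\eta\tilde x$. The error is at most $\eta/(1-\eta)\le K\omega$.

*Case 2.* Put $\theta=\max_ux_u/\tilde x_u$. The identity

$$x-\tilde x=(I-\tilde M)^{-1}(M-\tilde M)x\tag{2}$$

and (1) give

$$|x-\tilde x|\le\omega\theta(I-\tilde M)^{-1}\tilde M\tilde x=\omega\theta\sum_kk\tilde M^kb.$$

Every entry of $\tilde M^kb$ is at most $(1-\alpha)\alpha^k$. Hence

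$$\sum_kk\tilde M^kb\le(L-1)\tilde x+\sum_{k\ge L}(k-L+1)(1-\alpha)\alpha^k\mathbf 1=(L-1)\tilde x+\frac{\alpha^L}{1-\alpha}\mathbf 1.$$

The last term is at most $b\le\tilde x$, so $|x-\tilde x|\le L\omega\theta\tilde x$. This forces $\theta\le1/(1-L\omega)$. The error is therefore at most $L\omega/(1-2L\omega)\le3L\omega$.

*Cases 3 and 4.* Let $Z$ be the complement of $U$. By (1), $\tilde Mx$ vanishes on $Z$, so $\tilde M_{ZU}=0$. Also by (1), $\tilde Mx$ lies between $\lambda x/(1+\omega)$ and $(1+\omega)\lambda x$. Since $x>0$ on $U$, the number $\mu=\operatorname{spr}(\tilde M_{UU})$ lies between $\lambda/(1+\omega)$ and $(1+\omega)\lambda$.

By (P2), $\tilde M_{ZZ}^d\mathbf 1=(M^d\mathbf 1)_Z$, so (Z) gives $\operatorname{spr}(\tilde M_{ZZ})<\mu$. Thus $\mu=\operatorname{spr}(\tilde M)$, and its eigenvectors vanish on $Z$.

Consider the chain $\tilde Q_{uv}=\tilde M_{uv}x_v/(\tilde Mx)_u$ on $U$. We first show that it hits a fixed node $s$ in expected time at most $\tau=K/10$, from every start.

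In case 3, let $\Pi$ set coordinate $s$ to zero. Started at $u$, the chain $Q$ first visits $s$ at time $k$ with probability

$$\frac{x_s}{\lambda^kx_u}\big((\Pi M)^ke_s\big)_u.$$

We have $e_s\in\mathcal V_t$, and $\Pi$ preserves $\mathcal V_{t'}$ for $t'\ge t$. So (P2) yields $(\Pi\tilde M)^ke_s=(\Pi M)^ke_s$ for $k\le\ell$. Since $\tilde Mx\le(1+\omega)\lambda x$, the corresponding probability for $\tilde Q$ is at least $(1+\omega)^{-k}$ times the displayed one. As $(1+\omega)^\ell<2$, the chain $\tilde Q$ visits $s$ within $\ell$ steps with probability at least $p/2$. The expected time is at most $2\ell/p=\tau$.

In case 4, take any $s\in U$. The chain $\tilde Q$ is the random walk with conductances $\tilde M_{uv}x_ux_v$. By the commute-time identity [13], a hitting time is at most the sum of all weighted degrees times the effective resistance. These are at most $2|E|x_{\max}^2$ and $2n/x_{\min}^2$, whose product is $\tau$.

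Now let $z\ne0$ be a real eigenvector for $\mu$, and put $\phi_u=z_u/x_u$ on $U$. Then $(\tilde Q\phi)_u=\phi_u\,\mu x_u/(\tilde Mx)_u$. As $\omega\le1/10$,

$$|\tilde Q\phi-\phi|\le\big((1+\omega)^2-1\big)|\phi|\le2.1\,\omega|\phi|.$$

Summing this drift until the chain hits $s$ (optional stopping) gives

$$|\phi_u-\phi_s|\le2.1\,\omega\tau\,\|\phi\|_\infty.$$

Since $\omega\tau<1/10$, no such eigenvector vanishes at $s$. The eigenspace is therefore one-dimensional.

For $z\ge0$ we obtain $\min\phi\ge(1-4.2\,\omega\tau)\max\phi>0$. Thus $\tilde M_{UU}/\mu$ is similar to a stochastic matrix, and $\mu$ is algebraically simple. After normalizing $z$ to sum one, $\min\phi\le1\le\max\phi$. The error is at most $4.2\,\omega\tau/(1-4.2\,\omega\tau)\le K\omega$. ∎

### 4.2 Exact preservation does not need stable colors

Applying Theorem 2 with $\omega_{d-1}=0$, and with $\omega_d>0$, gives the following.

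**Corollary 3.** *Let $d^*$ be the least $t$ with $x\in\mathcal V_t$. If $d>d^*$, every sample covered by cases 1–4 has $\tilde x=x$. If $1\le d<d^*$, at least half of the samples do not.*

The depth $d^*$ never exceeds the stabilization depth, since the stable space $\mathcal V_t$ is $M$-invariant and contains $\mathbf 1$. It can be smaller by a linear number of rounds (Section 5).

For degenerate dominant eigenvalues, [1] defines centrality by a Cesàro limit. Exact preservation then follows from agreement on two vectors.

**Lemma 4.** *Let $B,\tilde B$ be nonnegative matrices and $\lambda=\operatorname{spr}(B)>0$. Suppose that $\Gamma=\lim_m\frac1m\sum_{i<m}(B/\lambda)^i\mathbf 1$ exists, and write $\mathbf 1-\Gamma=(\lambda I-B)z$. If $\tilde B\Gamma=B\Gamma$ and $\tilde Bz=Bz$, then $\tilde B$ has the same spectral radius and the same limit $\Gamma$.*

*Proof.* We have $B\Gamma=\lambda\Gamma$. Let $U$ be the support of $\Gamma$ and $Z$ its complement. Then $B_{ZU}=\tilde B_{ZU}=0$, and

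$$(\lambda I-B_{ZZ})z_Z=\mathbf 1=(\lambda I-\tilde B_{ZZ})z_Z.$$

Testing the first equation against a nonnegative left Perron vector shows $\operatorname{spr}(B_{ZZ})<\lambda$. Hence $U\neq\emptyset$ and $z_Z>0$. The second equation then gives $\operatorname{spr}(\tilde B_{ZZ})<\lambda$.

On $U$, the matrix $\tilde B/\lambda$ fixes a positive vector. So $\tilde B/\lambda$ has spectral radius one and bounded powers. Its Cesàro means equal $\Gamma+\frac\lambda m\big(z-(\tilde B/\lambda)^mz\big)$, which tends to $\Gamma$. ∎

The vector $\Gamma$ lies in the span of the vectors $B^i\mathbf 1$. We can choose $z$ there too, because $1-(\xi/\lambda)^i$ is divisible by $\lambda-\xi$. Both are then constant on the stable classes. With $B=A^\top$, $A^\top A$ or $AA^\top$, Lemma 4 and Corollary 3 therefore contain the centrality theorem of [1].

**Summed error of PageRank.** The experiments in [1] use the sum of absolute errors. For PageRank it has a two-sided bound with a constant independent of $n$.

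**Lemma 5.** *Let $x$ be PageRank and $\delta_t=\min_{y\in\mathcal V_t}\|x-y\|_1$. Then*

$$\delta_d\le\mathbb E\|x-\tilde x\|_1\le\max_{\tilde G}\|x-\tilde x\|_1\le\frac{2\alpha}{1-\alpha}\,\delta_{d-1}.$$

*Proof.* By (P3), $\mathbb E\tilde x\in\mathcal V_d$, so Jensen's inequality gives the lower bound. For the upper bound, (P2) lets us replace the last $x$ in (2) by $x-y$ for any $y\in\mathcal V_{d-1}$. Now use $\|M\|_1=\|\tilde M\|_1=\alpha$. ∎

### 4.3 Symmetry accelerates convergence

For $0<q<1$ put

$$\rho(q)=\frac{q}{1+\sqrt{1-q^2}}<q.$$

The Chebyshev polynomials satisfy $|T_t|\le1$ on $[-1,1]$ and $T_t(1/q)=(\rho(q)^t+\rho(q)^{-t})/2$.

**Corollary 6.** *Consider Katz or eigenvector centrality of an undirected graph, or HITS of any graph. For Katz centrality let $q=\operatorname{spr}(M)$. Otherwise let $q$ be the ratio of the second to the first singular value of $A$. If $0<q<1$, then every sample covered by Theorem 2 satisfies*

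$$\operatorname{err}(\tilde G)\le6KR\sqrt n\,\rho(q)^{d-1}.$$

The bound drops below $\varepsilon$ at depth $O\big(\log(KRn/\varepsilon)/\sqrt{1-q}\big)$. No spectral gap of the sample is assumed.

*Proof.* Put $t=d-1$ and $\eta=3R\sqrt n\,\rho(q)^t$. We may assume $2\eta<1$. It suffices to find $y\in\mathcal V_t$ with $\|x-y\|_2\le\eta x_{\min}$. Equally colored nodes then differ in score by at most $2\eta x_{\min}<x_{\min}$, so $\omega_t\le2\eta$.

For Katz centrality take $y=x-T_{t+1}(M/q)x/T_{t+1}(1/q)$. The polynomial applied to $x$ vanishes at $1$, and $(I-M)x=\mathbf 1$. Hence $y\in\mathcal V_t$, and $\|x-y\|_2\le2\rho(q)^t\sqrt n\,x_{\max}$.

Otherwise, let $x'$ be the restriction of $x$ to a copy of $V$, of which there are two for HITS. Define $h\in\mathcal V_0$ to equal $\|x'\|_2^2/\|x'\|_1\le x_{\max}$ on that copy. Then $h-x$ is orthogonal to each restriction $x'$. So $\|h-x\|_2\le\sqrt{2n}\,x_{\max}$, and $h-x$ lies in an invariant subspace on which $M$ has norm $q\lambda$. Take $y=T_t(M/(q\lambda))h/T_t(1/q)$. ∎

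**Functions of the random walk.** Let $G$ be undirected without isolated nodes, with the degrees as initial colors. Put $P=AD^{-1}$, $\pi_u=\deg(u)/|E|$, and

$$\|z\|_\pi^2=\sum_uz_u^2/\pi_u\ \ge\ \|z\|_1^2.$$

For this norm $P$ is self-adjoint, with spectrum in $[-1,1]$. The irregularity $\chi=\|\mathbf 1/n-\pi\|_\pi$ satisfies $1+\chi^2=\|\mathbf 1/n\|_\pi^2\le|E|/n$.

For continuous real $f$ let $\Gamma_f=f(P)\mathbf 1/n$. This includes PageRank and heat-kernel scores. Let $\mathcal E_d(f)$ be the error of the best uniform approximation of $f$ on $[-1,1]$ by polynomials of degree at most $d$.

**Theorem 7.** *For every continuous $f$ and every $d\ge1$,*

$$\mathcal E_d(f)\ \le\ \sup_{G:\,\chi>0}\ \max_{\tilde G\in\mathcal N^d_G}\frac{\|\Gamma_f-\tilde\Gamma_f\|_\pi}{\chi}\ \le\ 2\mathcal E_d(f).$$

*For PageRank, every such graph $G$ and every sample satisfy*

$$\|x-\tilde x\|_1\le\frac{2\alpha}{1+\alpha}\,\chi\,\rho(\alpha)^d.\tag{3}$$

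For $\alpha=0.85$ we have $\rho(\alpha)\approx0.557$. Asymptotically, a given accuracy is thus guaranteed at a depth $3.6$ times smaller than by the bound of [1].

*Proof.* Let $g$ be the best approximation, and write $\mathcal E=\mathcal E_d(f)$. Property (P2) applies to $P$, and $P\pi=\tilde P\pi=\pi$. Therefore

$$\Gamma_f-\tilde\Gamma_f=\big((f-g)(P)-(f-g)(\tilde P)\big)(\mathbf 1/n-\pi),$$

which has norm at most $2\mathcal E\chi$.

Chebyshev's formula [14] states that $\mathcal E_d\big(1/(c-\xi)\big)=(c-\sqrt{c^2-1})^d/(c^2-1)$ for $c>1$. For $f(\xi)=(1-\alpha)/(1-\alpha\xi)$ it gives $\mathcal E=\frac{\alpha}{1+\alpha}\rho(\alpha)^d$. This proves (3).

For the lower bound assume $\mathcal E>0$. We construct a measure, then a weighted path, and then a simple graph.

*The measure.* By equioscillation, $f-g$ alternates between $\mathcal E$ and $-\mathcal E$ at points $\xi_0<\dots<\xi_{d+1}$. Let $\nu$ be the probability measure on these points with weights proportional to $\prod_{j\ne i}|\xi_i-\xi_j|^{-1}$. Divided differences of order $d+1$ annihilate polynomials of degree at most $d$. Hence $f-g$ is orthogonal to those polynomials in $L^2(\nu)$, and $f$ has distance $\mathcal E$ from them.

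With $\check\nu$ the reflection of $\nu$ and $0<\varepsilon<1$, put

$$\nu'=\tfrac{1-\varepsilon}2(\nu+\check\nu)+\tfrac\varepsilon2(\delta_{-1}+\delta_1).$$

*The weighted path.* Let $J$ be the matrix of multiplication by $\xi$ in the orthonormal polynomials of $\nu'$. It is tridiagonal, with zero diagonal, positive off-diagonal entries and largest eigenvalue one. The vector $f(J)e_0$ lists the coefficients of $f$ in this basis, so

$$\sum_{i>d}\big(f(J)e_0\big)_i^2\ge\tfrac{1-\varepsilon}{2}\,\mathcal E^2.\tag{4}$$

Let $J\psi=\psi>0$ and $w_i=\psi_iJ_{i,i+1}\psi_{i+1}$. The path with edge weights $w_i$ has weighted degrees $\psi_i^2$, so its normalized adjacency matrix is $J$.

*The graph.* Choose $r_i>0$ with $r_ir_{i+1}=w_i$. Let $G_1$ have layers of sizes $\lceil Nr_i\rceil$, with consecutive layers completely joined. Let $G_2$ be a copy in which each node of layer $0$ is split into leaves, one for each incident edge. Let $G$ be their disjoint union.

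A node of layer $i\ge1$ has the same numbers of neighbors in the adjacent layers in both parts. By induction, the two layers $i$ share their depth-$t$ color whenever $i>t$. By (P3), exchanging the labels of the two layers $i$ for all $i>d$ gives a sample $\tilde G$.

Let $N\to\infty$. The leaves contribute $\Theta(N^2)$ to $\sum_u1/\deg(u)$, and all other nodes contribute $O(1)$. So after normalization in $\|\cdot\|_\pi$, the vector $\mathbf 1$ is within $o(1)$ of the indicator of the leaves. The normalized layer indicators of $G_2$ span a $P$-invariant space, on which the matrix of $P$ tends to $J$.

The exchange is an isometry that moves the layers $i>d$ of $G_2$ to disjoint nodes. Thus $\|\Gamma_f-\tilde\Gamma_f\|_\pi^2/(1+\chi^2)$ tends to twice the left side of (4). Finally let $\varepsilon\to0$. ∎

## 5 Illustration by examples

**Exactness long before stabilization.** Take directed cycles $u_1\dots u_k$ and $v_1\dots v_k$, and add the edges $u_kv_1$ and $v_ku_1$. Start from the out-degree colors. After $t$ rounds the nodes $u_{t+1},\dots,u_{k-1}$ still share a color, while the stable coloring separates them. So CR needs at least $n/2-2$ rounds. The random walk is doubly stochastic, so PageRank is uniform and $d^*=0$. Every sample of depth one is already exact.

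**The base in (3) is optimal for bounded degrees.** Take the path on $\{-k,\dots,k\}$ with $k=d+2$. Substitution into the PageRank equations gives

$$x_u=\deg(u)\Big(\frac1{2n}+C\,T_{|u|}(1/\alpha)\Big),\qquad C=\frac{1-\alpha}{2n\,\big(T_k(1/\alpha)-\alpha T_{k-1}(1/\alpha)\big)}\ge\frac{1-\alpha}{2n}\rho(\alpha)^k.$$

Nodes $0$ and $1$ share their depth-$d$ color. Transposing them gives a sample with

$$\|x-\tilde x\|_1\ge\frac{2(1-\alpha)^2}{2d+5}\,\rho(\alpha)^{d+2}.$$

**Directed graphs admit no acceleration.** Take two disjoint directed $k$-cycles, and let $N$ further nodes point to the node $u_1$ of the first. The nodes $u_{d+1},\dots,u_k$ have the depth-$d$ color of the second cycle, so we may exchange them with nodes of that cycle. As $N\to\infty$ and then $k\to\infty$, their total PageRank tends to $\alpha^{d+1}$, and that of the second cycle tends to zero. The bound $2\alpha^{d+1}$ of [1] is therefore sharp for directed graphs.

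**Eigenvector centrality needs a connectivity hypothesis.** For large $k$, take four paths with $2k$, $2k+4$, $2k+2$ and $2k+2$ nodes, and two further nodes called centers. In $G$, one center is joined to the left half of every path and the other to the right half. In $\tilde G$, one center is joined to the first two paths and the other to the last two.

In both graphs each center has degree $4k+4$. It has four neighbors at each distance $0,\dots,k-1$ from the nearer end of their path. Starting from constant colors, the depth-$k$ classes are the pair of centers and the level sets of this distance, capped at $k$. By (P1), $\tilde G\in\mathcal N^{k+1}_G$.

The graph $G$ is connected, and its centers have equal scores by symmetry. Write $\lambda=r+1/r$ with $r<1$. Since $\lambda\ge\sqrt{4k+4}$, we have $r\le k^{-1/2}$. Relative to a center, the $i$-th node of an $m$-node path has score

$$z_i=\frac1{\lambda-2}\Big(1-\frac{r^i+r^{m+1-i}}{1+r^{m+1}}\Big).$$

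Hence $\omega_k=O(k^{-k/2})$ and $R=O(n)$.

The same formula holds in each component of $\tilde G$, with $\lambda$ now the spectral radius of that component. The equation at the center says that $\lambda$ is the sum of the $z_i$ over its two paths. For one path,

$$(\lambda-2)\sum_{i=1}^mz_i=m+\frac2{1-r}-\frac{2(1+r)}{(1-r)(1+r^{m+1})},$$

which is strictly convex in $m$. So the two components have different spectral radii, $\tilde x$ vanishes on one of them, and $\operatorname{err}(\tilde G)=1$. A constant $K$ valid for all samples would have to be $n^{\Omega(n)}$.

**Theorem 1 needs logarithmic connectivity.** Take a row of $4^k$ cliques, each with $2k+1$ individually colored nodes. Between consecutive cliques place $k$ gadgets. A gadget has nodes $u,v$ joined to all of the first clique, nodes $u',v'$ joined to all of the second, and edges $uv'$ and $u'v$. Its initial classes are $\{u,u'\}$ and $\{v,v'\}$.

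The edge-connectivity is $2k\sim\log_2n$. At depth one, each gadget independently becomes $uv,u'v'$ with probability $1/2$, and all other edges stay fixed. With probability tending to one, some consecutive cliques lose all their links.

## 6 Discussion

**The remaining round.** Corollary 3 leaves $d=d^*$ undecided, and both outcomes occur. For Katz centrality with constant initial colors, $K_{1,3}$ and $K_{2,3}$ both have $d^*=1$. The first is its own only sample. The second has the $5$-cycle with a chord as a sample of depth one, and its scores differ.

**Constants.** We have not optimized the constants. Theorem 1 and case 4 of Theorem 2 are mainly of asymptotic interest. We do not know whether edge-connectivity $C\log n$ already suffices in Theorem 1.

## 7 Conclusion

The accuracy of a NeSt sample is governed by how well the colors resolve the scores of the original network, which can happen long before the colors are stable. Since the spread is computed from the original network alone, a depth can be certified or ruled out before any sample is drawn. For functions of an undirected random walk, the worst-case error at depth $d$ matches the best polynomial approximation of degree $d$ within a factor of two.

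## Appendix

### Proof of Theorem 1

Fix a node set $S$. We call $S$ and its complement $\bar S$ the *shores*, and an edge between them *crossing*. In a bipartite graph we write edges as $uv$, with $u$ on the left.

Edges $uv$ inside $S$ and $u'v'$ inside $\bar S$ form a *switchable pair* if $uv'$ and $u'v$ are absent. Replacing the pair by $uv'$ and $u'v$ preserves all degrees and adds two crossing edges. We first show that there are many switchable pairs whenever some other realization has many more crossing edges.

**Claim 1.** *Let $m=2^\ell$ with $\ell\ge1$. Let $H,H'$ be simple bipartite graphs with the same sides and degrees. Suppose that $H$ has at most $m/2$ crossing edges and $H'$ has more than $40m\ell$. Then $H$ has at least $m^2/2$ switchable pairs.*

*Proof.* For $0\le i\le\ell$, call a subgraph *$i$-thin* if its left degrees are at most $2^{\ell-i}$ and its right degrees are at most $2^i$.

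Suppose that for some $i$, each shore contains an $i$-thin subgraph of $H$ with $m$ edges. These give $m^2$ pairs. A crossing edge of $H$ obstructs at most $2^{\ell-i}2^i=m$ of them, so at least $m^2/2$ are switchable.

Suppose now that there is no such $i$. We show that $H'$ has at most $40m\ell$ crossing edges, a contradiction.

For each $i$, choose a shore $S_i$ and an inclusion-maximal $i$-thin subgraph $F_i\subseteq H[S_i]$ with fewer than $m$ edges. Let $X_i$ and $Y_i$ be the left and right nodes that reach their degree limit in $F_i$. Then $|X_i|<2^i$ and $|Y_i|<2^{\ell-i}$, so $X_0=Y_\ell=\emptyset$. By maximality, every edge of $H[S_i]$ outside $F_i$ meets $X_i\cup Y_i$.

Give left nodes $u$ and right nodes $v$ a level in $\{0,\dots,\ell\}$:

$$h(u)=\max\{i:u\notin X_0\cup\dots\cup X_i\},\qquad h(v)=\min\{i:v\notin Y_i\cup\dots\cup Y_\ell\}.$$

The definitions give two facts.

- **(a)** An edge $uv$ of $H[S_i]$ with $h(v)\le i\le h(u)$ lies in $F_i$.
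- **(b)** For $1\le i\le\ell$, at most $2^{i+1}2^{\ell-i+2}=8m$ pairs $(u,v)$ satisfy $h(u)<i\le h(v)$.

Call a node $w$ *stray* if $w\in S_{h(w)}$. By (a), an edge $uv$ of $H$ with a stray endpoint is crossing, or has $h(u)<h(v)$, or lies in some $F_i$. By (b), there are at most

$$m/2+8m\ell+m(\ell+1)\le10.5\,m\ell$$

such edges. The stray nodes thus have total degree at most $21m\ell$. So at most $21m\ell$ edges of $H'$ meet them.

Every other crossing edge $uv$ of $H'$ has $S_{h(u)}\ne S_{h(v)}$. Hence there is an $i$ with $S_{i-1}\ne S_i$ such that exactly one endpoint has level at least $i$.

Fix such an $i$. Let $e^+$ count the edges with $h(v)<i\le h(u)$, and let $e^-$ count those with $h(u)<i\le h(v)$. The difference $e^+-e^-$ is the left degree sum minus the right degree sum over the nodes of level at least $i$. It is therefore the same in $H$ and $H'$.

A noncrossing edge counted by $e^+(H)$ lies in $S_{i-1}$ or in $S_i$, and so in $F_{i-1}\cup F_i$ by (a). Thus $e^+(H)\le5m/2$. Together with (b),

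$$e^+(H')+e^-(H')=e^+(H)-e^-(H)+2e^-(H')\le19m.$$

Summing over $i$, the graph $H'$ has at most $21m\ell+19m\ell=40m\ell$ crossing edges. ∎

**Claim 2.** *Put $\Lambda=\log_2n$. If a block of $G$ has $j$ crossing edges, then the same block of a uniform sample has none with probability at most $2^{-j/(640\Lambda)}$.*

*Proof.* Assume $j\ge1$, and let $N_k$ count the realizations of the block with $k$ crossing edges. A switch can be undone from its two new edges, by joining their endpoints within each shore. So a realization with $k+2$ crossing edges arises from at most $\binom{k+2}2$ realizations with $k$.

Suppose $j\le640\Lambda$. Both shores contain a node of positive degree in the block. A realization without crossing edges therefore has an edge in each shore, and this pair is switchable. Thus $N_2\ge N_0$, and the probability is at most $1/2$.

Suppose $j>640\Lambda$. Let $m=2^\ell$ be the largest power of two strictly below $j/(80\Lambda)$. Then $m\ge8$ and $m\ge j/(160\Lambda)$. Also $\ell\le2\Lambda$, so $40m\ell<j$.

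Consider a realization with $k\le m/4-2$ crossing edges. For a bipartite block, apply Claim 1 to this realization and the block of $G$. For a block within one class, apply it to their bipartite double covers, placing both copies of a node in that node's shore. This doubles the numbers of crossing edges and counts each switch twice.

In either case the realization can be switched to at least $m^2/4$ distinct realizations. Since $\binom{k+2}2\le m^2/32$, we get $N_{k+2}\ge8N_k$. Hence

$$N_0\le8^{-m/8}N_{m/4}\le2^{-j/(640\Lambda)}N_{m/4}.\qquad∎$$

We now complete the proof of Theorem 1. Since $t<d$, the graph $G[W]$ is a union of blocks. By (P4) and Claim 2, a cut of $G[W]$ with $j$ edges is empty in the sample with probability at most $2^{-j/(640\Lambda)}$.

Karger and Stein [12] show that a $\kappa$-edge-connected graph on at most $n$ nodes has at most $n^{2i}$ cuts with at most $i\kappa$ edges, for each integer $i\ge1$. Put $\theta=2^{-\kappa/(640\Lambda)}$. We may assume $n^2\theta\le1/2$, as the theorem is trivial otherwise. Grouping the cuts by their size in $[i\kappa,(i+1)\kappa)$ gives

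$$\Pr\big[\tilde G[W]\text{ is disconnected}\big]\le\sum_{i\ge1}n^{2(i+1)}\theta^i\le2n^4\theta.$$

Finally, (P2) gives $(I+\tilde A)^{d-t}\mathbf 1_W=(I+A)^{d-t}\mathbf 1_W$. So $W^+$ is also the ball of radius $d-t$ around $W$ in every sample. It is connected whenever $\tilde G[W]$ is. ∎
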